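# Complexity Analysis for Reduced Space Methods with a Limited Number of Multiplier Solves

Claude

*Autonomous unpublished manuscript*

We determine how much is lost when Lagrange multipliers are computed rarely or never. The setting is nonconvex equality constrained optimization with $d$ degrees of freedom and arbitrarily many constraints. We assume Lipschitz first derivatives, a feasible start, and uniform bounds on the gradient, the null space basis, the inverse basis matrix and the initial optimality gap. Cost is the number of linear solves with the basis matrix or its transpose, while polynomially many function values, gradients and forward Jacobian products are free. Suppose that at most $B\le\epsilon^{-5/4}$ solves may use the transpose, and that $d$ exceeds a constant multiple of $\log(1/\epsilon)$. Then the optimal cost of reaching an $\epsilon$-Kuhn–Tucker point is $d\,\epsilon^{-5/3}(1+\epsilon B)^{-2/3}$, up to a factor $O(\log(1/\epsilon))$. A new randomized method attains this bound, and the lower bound holds for all randomized methods. No larger budget $B$ lowers the exponent of $1/\epsilon$ below $3/2$.

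## 1. Introduction.

This paper concerns the cost of finding a Kuhn–Tucker point of

$$\min_{x\in\mathbf R^{m+d}} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c$ has $m$ components and $d$ is typically much smaller than $m$. Let $g=\nabla f$, and let $A$ be the matrix of constraint gradients. Split $x=(y,u)$ into $m$ basic variables and $d$ controls, write $A^T=[C\ \ N]$, and put

$$Z=\begin{bmatrix}-C^{-1}N\\ I\end{bmatrix},\qquad Y=\begin{bmatrix}I\\0\end{bmatrix},\qquad \lambda=-C^{-T}Y^Tg. \tag{1.2}$$

Forming $Z$ takes only solves with $C$, which a Newton-based simulator performs anyway. The multipliers $\lambda$ require a solve with $C^T$.

Biegler (1995) removed the multipliers from the reduced Hessian method of Biegler, Nocedal and Schmid (1995) and carried over its convergence theory. He records an identity, credited to Orozco (1993), that is also our starting point: for all $x$ and $\hat x$,

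$$Z(\hat x)^T[g(x)+A(x)\lambda(x)]=Z(x)^Tg(x). \tag{1.3}$$

That theory is asymptotic. It does not say whether a method without multipliers must do more work, or how many multiplier evaluations would make up the difference. We answer both questions for the following class.

**Assumptions 1.1** The functions $f$ and $c$ are differentiable on $\mathbf R^{m+d}$, and there is a known constant $L\ge1$ such that:

(I) $g$ and $A$ are $L$-Lipschitz;

(II) $\|g(x)\|$, $\|C(x)^{-1}\|$ and $\|Z(x)\|$ are at most $L$ for all $x$;

(III) $c(x_0)=0$, and $f(x_0)-f(x)\le L$ for all feasible $x$.

A method learns about the problem through three kinds of *calls*, with $x$ and the vector $v$ chosen freely.

- An *evaluation* returns $f(x)$, $g(x)$, $c(x)$ and $A(x)^Tv$.
- A *forward solve* returns $C(x)^{-1}v$.
- A *multiplier solve* returns $C(x)^{-T}v$ and $A(x)v$.

The last two are both counted as *solves*. In particular, every transposed operation is charged. A method is *successful* if, on every problem satisfying Assumptions 1.1, it returns with probability at least $2/3$ a point with

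$$\|c(x)\|\le\epsilon,\qquad \|Z(x)^Tg(x)\|\le\epsilon. \tag{1.4}$$

The number $m$ is unrestricted. We write $X\lesssim X'$ for $X=O(X')$.

**Theorem 1.1** *There is an absolute constant $L_0$ such that the following statements hold for each fixed $L\ge L_0$ and all sufficiently small $\epsilon$. Let*

$$\mathcal N(\epsilon,B)=\epsilon^{-5/3}(1+\epsilon B)^{-2/3}.$$

*(i) For all $d\ge1$ and $B\ge0$, there is a successful method that makes at most $d\epsilon^{-3}$ calls, at most $B$ multiplier solves, and*

$$O\big(d\log(1/\epsilon)\max\{\mathcal N(\epsilon,B),\ \epsilon^{-3/2}\}\big)$$

*solves in all.*

*(ii) Let $B\le\epsilon^{-5/4}$ and $d\ge\gamma_1\log(K/\epsilon)$, where $\gamma_1$ is an absolute constant. Every successful method limited to $K$ calls and $B$ multiplier solves makes $\gtrsim d\,\mathcal N(\epsilon,B)$ solves in the worst case.*

*(iii) Let $\nu>0$, and let $1/\epsilon$ and $d/\log(K/\epsilon)$ exceed constants that depend on $\nu$. Every successful method limited to $K$ calls makes at least $\epsilon^{-3/2+\nu}$ solves in the worst case, however many of them are multiplier solves.*

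For example, take $d=\lceil\log^2(1/\epsilon)\rceil$, $K=d\epsilon^{-3}$ and $B=\epsilon^{-\alpha}$. The optimal number of solves is then as follows.

| Multiplier budget | Optimal number of solves |
|---|---|
| $0\le\alpha\le1$, or $B=0$ | $\epsilon^{-5/3+o(1)}$ |
| $1\le\alpha\le5/4$ | $\epsilon^{-(7-2\alpha)/3+o(1)}$ |
| $\alpha\ge5/4$ | $\epsilon^{-3/2+o(1)}$ |

Thus multipliers change the exponent. The first $1/\epsilon$ of them do not improve it, and $\epsilon^{-5/4}$ of them, a vanishing fraction of all solves, give the full improvement. For $B>\epsilon^{-5/4}$ we do not determine the dependence on $d$. The lower bounds do not cover methods that can read the entries of a sparse Jacobian.

With Lipschitz first derivatives, the established bound for SQP is $O(\epsilon^{-2})$ iterations, each involving linear solves (Curtis, O'Neill and Robinson (2024)). That exponent is optimal for gradient evaluations (Carmon et al. (2020)), even in fixed dimension [17, 18]. We know of no smaller published exponent for the number of solves under Assumptions 1.1. Doikov, Chayti and Jaggi (2023) obtain the exponent $3/2$ while reusing expensive information, but they need Lipschitz Hessians. The limits of transpose-free access have been studied for linear problems by Dereziński, Epperly and Meyer (2026) and by Halikias, Hochstenbach and Townsend (2026).

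Several ingredients are borrowed. The algorithm combines the product-of-errors principle of adjoint correction (Pierce and Giles (2000)), random forward derivatives (Baydin et al. (2022)) and multilevel sampling (Giles (2008)). Hidden descent paths go back to Vavasis (1993), and nested ones are used in [17, 18]. Random orthogonal systems appear as hard instances in Dereziński, Epperly and Meyer (2026). Lemma 4.3 is related to the bounds of Amsel et al. (2024) on recovering selected matrix entries.

Section 2 describes the algorithm and Section 3 proves part (i). Section 4 proves parts (ii) and (iii). Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Implied constants never depend on $m$, $d$, $\epsilon$, $B$ or $K$.

## 2. Details of the Algorithm

The identities

$$C(x')^{-1}-C(x)^{-1}=C(x)^{-1}[C(x)-C(x')]C(x')^{-1},$$
$$Z(x')-Z(x)=YC(x)^{-1}[A(x)-A(x')]^TZ(x')$$

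show that $C^{-1}$, $Z$, $\lambda$ and $Z^Tg$ are bounded and Lipschitz, with constants depending only on $L$. By Hadamard's theorem (Ortega and Rheinboldt (1970)), the bound on $C^{-1}$ makes $c(\cdot,u)$ a bijection with $L$-Lipschitz inverse. Each $u$ therefore determines a feasible point $x(u)$, and $\|x-x(u)\|\le L\|c(x)\|$ for $x=(y,u)$. The reduced objective $F(u)=f(x(u))$ has a Lipschitz gradient, and

$$\|\nabla F(u)-Z(x)^Tg(x)\|\lesssim\|c(x)\|. \tag{2.1}$$

### 2.1. Freezing the Null Space Basis.

During outer iteration $k$ we keep $Z_k=Z(x_k)$ and a vector $v_k\in\mathbf R^m$ fixed. At $x=x_k+Z_kp$ we estimate the reduced gradient by

$$h=Z_k^Tg(x)+R^Tv_k,\qquad R=A(x)^TZ_k=[A(x)-A(x_k)]^TZ_k. \tag{2.2}$$

This takes $d$ evaluations and no solves. By (1.3),

$$h-Z(x)^Tg(x)=R^T(v_k-\lambda(x)). \tag{2.3}$$

The matrix $R$ is small and has only $d$ columns. Hence $v_k$ need not be close to $\lambda$ in norm.

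### 2.2. Correcting Old Multipliers with Forward Solves.

Let $\bar\lambda$ be the last multiplier vector computed, or zero if there is none. Then

$$\lambda(x_k)=\bar\lambda-C(x_k)^{-T}\rho_k,\qquad \rho_k=Y^Tg(x_k)+C(x_k)^T\bar\lambda. \tag{2.4}$$

Put $k_j=2^j\lfloor k/2^j\rfloor$ for $0\le j\le J$, and write $C(x_k)^{-1}=\sum_{j=0}^J\Delta_j$, where

$$\Delta_j=C(x_{k_j})^{-1}-C(x_{k_{j+1}})^{-1}\quad(j<J),\qquad \Delta_J=C(x_{k_J})^{-1}.$$

Let $G_j$ be an $m\times\kappa_j$ standard Gaussian matrix, and define

$$v_k=\bar\lambda-\sum_{j=0}^J\frac1{\kappa_j}G_j(\Delta_jG_j)^T\rho_k. \tag{2.5}$$

The matrix $\Delta_jG_j$ costs at most $2\kappa_j$ forward solves, and it changes only when $2^j$ divides $k$. Once it is known, (2.5) needs only evaluations, since $(\Delta_jG_j)^TC^T\bar\lambda=(C\Delta_jG_j)^T\bar\lambda$.

### 2.3. The Algorithm

The parameter $\ell\in[\epsilon^{1/4},1]$ controls the distance between multiplier solves. We take $\theta>0$ small in terms of $L$, and then $\gamma_H$ large and $\epsilon$ small in terms of $L$ and $\theta$. Set

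$$n_1=\lceil\epsilon^{-1/3}\ell^{-2/3}\rceil,\qquad n_2=\lceil 8L/(\theta\epsilon^2)\rceil+1,\qquad r=2\theta\epsilon n_1,$$
$$J=\lceil\log_2(1/r)\rceil,\qquad H=\gamma_Hd\log(1/\epsilon),\qquad \kappa_j=\lceil H(1+2^{3j/2}r^{1/2})\rceil.$$

Then

$$2\theta(\epsilon/\ell)^{2/3}\le r\le4\theta(\epsilon/\ell)^{2/3}\le4\theta\epsilon^{1/2}. \tag{2.6}$$

**Algorithm I**

1. Draw $G_0,\dots,G_J$. Set $k=0$ and $\bar\lambda=0$.
2. If $\ell<1$ and $\lceil\ell/r\rceil$ divides $k$, compute $\bar\lambda=\lambda(x_k)$ by a multiplier solve.
3. Compute $Z_k$. Recompute $\Delta_jG_j$ for each $j$ such that $2^j$ divides $k$. Form $v_k$ by (2.5).
4. Set $p=0$ and repeat the following $n_1$ times. Form $h$ by (2.2) at $x=x_k+Z_kp$. If $\|h\|\le\epsilon/2$, return $x$. Otherwise add to $p$ a point of the lattice $\frac{\theta\epsilon}{4\sqrt d}\mathbf Z^d$ nearest to $-\theta\epsilon h/\|h\|$. Give up once $n_2$ such steps have been taken in the whole run.
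5. Starting from $x_k+Z_kp$, take three Newton steps for $c=0$ in the variables $y$. Call the result $x_{k+1}$, increase $k$, and go to 2.

Rounding changes a step by at most $\theta\epsilon/8$. It makes the set of possible trajectories finite, which allows the $G_j$ to be reused.

## 3. Convergence Results

A *history* is a sequence of at most $n_2$ lattice steps, each of norm at most $9\theta\epsilon/8$. A history determines $x_k$, $x$, $R$, $\rho_k$ and the $\Delta_j$ without reference to the $G_j$. In the next two lemmas the implied constants do not depend on $\theta$.

**Lemma 3.1** *Under Assumptions 1.1, every history satisfies*

$$\|c(x_k)\|\le\epsilon^5,\quad \|c(x)\|\lesssim r^2,\quad \|R\|\lesssim r,\quad \|\rho_k\|\lesssim\ell,\quad \|\Delta_j\|\lesssim2^jr.$$

**Proof.** We have $\|p\|\le r$ and $A(x_k)^TZ_k=0$. If $\|c(x_k)\|\le\epsilon^5$, Taylor's theorem gives $\|c(x)\|\lesssim r^2\lesssim\epsilon$. A Newton step replaces $\|c\|$ by at most $L^3\|c\|^2/2$, so three steps give $\|c(x_{k+1})\|\le\epsilon^5$. The first two bounds follow by induction, and the third follows from (2.2).

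Since $x(\cdot)$ is Lipschitz, $\|x_k-x_{k'}\|\lesssim r|k-k'|$. Together with $2^Jr\ge1$, this bounds $\Delta_j$. If $\ell=1$, then $\|\rho_k\|\le L$. Otherwise $\bar\lambda=\lambda(\bar x)$ with $\|x_k-\bar x\|\lesssim\ell$, and the bound follows from

$$\rho_k=Y^T[g(x_k)-g(\bar x)]+[C(x_k)-C(\bar x)]^T\lambda(\bar x). \tag{3.1}$$

□

**Lemma 3.2** *Under Assumptions 1.1, with probability at least $2/3$, every history satisfies $\|h-Z(x)^Tg(x)\|\le\epsilon/8$.*

**Proof.** Let $\mathcal E_j=I-G_jG_j^T/\kappa_j$. By (2.3)–(2.5),

$$h-Z(x)^Tg(x)=\sum_jR^T\mathcal E_j\Delta_j^T\rho_k+O(r^2). \tag{3.2}$$

For fixed vectors $\xi,\chi$ and $t>0$, Bernstein's inequality (Vershynin (2018)) gives

$$|\xi^T\mathcal E_j\chi|\lesssim\|\xi\|\,\|\chi\|\big(\sqrt{t/\kappa_j}+t/\kappa_j\big) \tag{3.3}$$

with probability at least $1-2\exp(-t)$. We need it for $\xi=Rz$ and $\chi=\Delta_j^T\rho_k$, where $z$ ranges over a $1/2$-net of the unit sphere with at most $5^d$ points.

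Define $\xi^\circ$ and $\chi^\circ$ by the same formulas, with each outer iterate replaced by the feasible point having the same controls. By (2.2), (3.1) and Lemma 3.1, they differ from $\xi$ and $\chi$ by $O(\epsilon^5)$. They depend only on $j$, $z$ and the controls of the five points $x$, $x_k$, $x_{k_j}$, $x_{k_{j+1}}$ and $\bar x$.

A volume comparison shows that there are $O(1)^d$ possible steps and $O(n_2)^d$ reachable controls. For large $\gamma_H$ there are therefore at most $\exp(H/2)$ pairs $(\xi^\circ,\chi^\circ)$ and at most $\exp(n_2H/2)$ pairs $(\xi,\chi)$, counting all $j$.

Apply (3.3) with $t=H$ to the pairs $(\xi^\circ,\chi^\circ)$. Apply it with $t=n_2H$ to the pairs $(\xi-\xi^\circ,\chi)$ and $(\xi^\circ,\chi-\chi^\circ)$. With probability at least $2/3$, all these bounds hold. Since $\kappa_j\ge H$, we then have

$$\|R^T\mathcal E_j\Delta_j^T\rho_k\|\lesssim2^jr^2\ell\sqrt{H/\kappa_j}+n_2\epsilon^5\le2^{j/4}r^{7/4}\ell+n_2\epsilon^5.$$

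Summing over $j$ and using (2.6), we bound the norm of (3.2) by a constant times

$$\ell r^{3/2}+r^2+(J+1)n_2\epsilon^5\lesssim\theta^{3/2}\epsilon.$$

This proves the claim for small $\theta$. □

**Proof of Theorem 1.1(i).** Assume the event of Lemma 3.2. Since $\|c(x)\|\lesssim\theta^2\epsilon$, a returned point satisfies (1.4). By (2.1) we also have $\|h-\nabla F(u)\|\le\epsilon/4$. If $\|h\|>\epsilon/2$, the step $s$ gives

$$F(u+s)-F(u)\le-\tfrac78\theta\epsilon\|h\|+\tfrac9{32}\theta\epsilon^2+O(\theta^2\epsilon^2)\le-\tfrac18\theta\epsilon^2.$$

By (III), the algorithm returns a point before it has taken $n_2$ steps.

Every run has $O(1/(\epsilon r))$ outer iterations, and hence $O(1/(\epsilon\ell))$ multiplier solves. It has none if $\ell=1$. The initial matrices $\Delta_jG_j$ cost $O(\sum_j\kappa_j)=O(H/r)$ solves. After that, the average number of solves per outer iteration is at most

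$$d+4+\sum_j2\kappa_j2^{-j}\lesssim H.$$

The total is $O(H/(\epsilon r))=O(H\ell^{2/3}\epsilon^{-5/3})$. The number of evaluations is $O(dn_2+H/(\epsilon r^2))=O(H\epsilon^{-7/3})$, so there are at most $d\epsilon^{-3}$ calls.

Finally, choose $\ell=\min\{1,\max\{\epsilon^{1/4},\gamma'/(\epsilon B)\}\}$, with $\ell=1$ if $B=0$. Here $\gamma'$ is a constant large enough to respect the budget. □

## 4. Lower Bounds

We first build a reduced objective that forces a method to find many hidden vectors in order. We then use the constraints to make those vectors expensive to find. The symbols introduced in §§2–3, other than $F$, are now used afresh.

### 4.1. A Function with a Hidden Valley.

Fix $J\ge2$, $\delta\in(0,1/10]$ and a slope $\eta>0$. Let $T=1/\eta$, and take scales $s_1<\dots<s_J=1$ and $s_{J+1}=T$ such that

$$12s_l\le s_{l+1}\le s_l^2/\eta\qquad(1\le l\le J). \tag{4.1}$$

Constants in this subsection may depend on $J$ and $\delta$. The controls consist of a *clock* $t\in\mathbf R$ and *registers* $\xi_{l,0},\xi_{l,1}\in\mathbf R^q$ for $1\le l\le J$, where $q=\lfloor(d-1)/(2J)\rfloor$. Any remaining controls are unused. The function will fall with $t$ when the registers hold the right values, and rise otherwise.

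Let $\sigma$ be a $C^\infty$ function with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. In any dimension, put $\varpi(z)=1-\sigma(\|z\|-3)$ and $\pi(z)=\varpi(z)z$.

A *marker* is a pair $a=(l,i)$ with $1\le l\le J$ and $i\in\mathbf Z$. It has level $l$, scale $s_a=s_l$, birth time $t_a=5is_l$, and a location $w_a\in\mathbf R^q$ with $\|w_a\|\le2$. With $\theta_a=(t-t_a)/s_l$ and $z_a=\xi_{l,\,i\bmod2}/s_l$, define

$$\chi_a=\sigma(\theta_a)-\sigma(\theta_a-5),\quad \alpha_a=\sigma(\theta_a+1)-\sigma(\theta_a-6),\quad \beta_a=\sigma(\theta_a+1)-\sigma(\theta_a-1),$$

$$h_a=1-\sigma\Big(\frac{\|z_a-w_a\|}{\delta}-1\Big),\qquad \hat h_a=1-\sigma\Big(\frac{\|z_a-w_a\|}{3\delta}\Big),$$

$$\psi_a=\varpi(z_a)\big(16+w_a^Tz_a-\tfrac12\|z_a\|^2\big)\ge0.$$

We say that $u$ *hits* $a$ if $\|z_a-w_a\|\le3\delta$, and that $a$ is *active* if $\chi_a>0$. At each level the $\chi_a$ sum to one, and one or two markers are active. Markers that share a register have disjoint supports of $\alpha_a$.

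Let $\tau_l=\sum\chi_at_a$, the sum being over level $l$. This is a nondecreasing function of $t$ with values in $[t-6s_l,t]$. Define

$$R_a=\begin{cases}2(t-\tau_2),&l=1,\\ 2(t_a-\tau_{l+1})+12s_l,&1<l<J,\\ 2\max\{t_a+5,0\},&l=J.\end{cases}$$

For active $a$ and $t\le T+1$ we have $0\le R_a\lesssim s_{l+1}$. For $t\ge0$ the sum $\sum_a\chi_aR_a$ telescopes to $2t$ plus a constant.

Markers are joined by *arrows* $a\to b$ with weights $\omega_{ab}$.

| Type | From $a$ to $b$ | Weight |
|---|---|---|
| up | level $l$ to level $l+1$ | $\chi_a\alpha_b$ |
| down | level $l+1$ to level $l$ | $\beta_a\alpha_b$ |
| back | $(l,i)$ to $(l,i-1)$ | $\alpha_a\alpha_b$ |
| next | $(1,i-1)$ to $(1,i)$ | $\alpha_a\alpha_b$ |
| start | a fictitious source with $h_a\equiv1$ to $(1,i)$, $i\le0$ | $\alpha_b$ |

The *centre* of $a$ is the interval $[t_a+\frac52s_a,\ t_a+\frac72s_a]$. A level 1 marker $b$ is *eligible* if $0<t_b\le T-1$ and $t_b$ lies in a centre at each of the levels $2,\dots,J$. A centre at level $l+1$ contains at least $s_{l+1}/(10s_l)$ centres of level $l$, and at least that many birth times of level $l$.

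Eligible markers are bottlenecks:

**(E)** If $b$ is eligible, the "next" arrow into $b$ is the only arrow of nonzero weight that leads from a marker born before $t_b$ to one born at or after $t_b$.

Indeed, for such an up arrow from level $l$, the first factor of the weight vanishes after $t_b+6s_l$ and the second vanishes before $t_b+s_{l+1}/2$. For such a down arrow to level $l$, the first factor vanishes after $t_b-s_{l+1}/2$ and the second before $t_b-s_l$.

Some eligible markers will be *locked*. If $b$ is locked, its incoming "next" arrow is changed in two ways.

- Its weight is multiplied by $\varrho(h_e)$. Here $e$ is a higher level marker whose centre contains $t_b$, and $\varrho:[0,1]\to[0,1]$ is a fixed smooth nondecreasing function with $\varrho(1)=1$.
- For this arrow only, $\psi_b$ is formed with a vector $\tilde w_b$ in place of $w_b$, where $\|\tilde w_b\|\le2$ and $\|\tilde w_b-w_b\|\le\delta/2$.

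With a small constant $\gamma>0$, define

$$\begin{aligned}\frac{F_1}{\eta}={}&-t+\sum_a\chi_aR_a(1-h_a)+\sum_{l=1}^J\sum_{i=0}^1s_l\int_0^{\|\xi_{l,i}\|/s_l}\sigma(2v-5)\,dv\\&-\gamma\sum_as_a\alpha_a\hat h_a-\gamma\sum_{a\to b}s_b\omega_{ab}h_a\psi_b.\end{aligned} \tag{4.2}$$

Finally let $\bar t=\int_0^t(1-\sigma(v-T))\,dv$ and

$$F(t,\xi)=F_1(\bar t,\xi)+\eta(t-\bar t).$$

Since $\bar t\le T+1$, markers born after $T+2$ play no part.

**Lemma 4.1** *If $\gamma$ is small enough, then $\|\nabla F\|$, $\|\nabla^2F\|$ and $F(0)-\inf F$ are $O(1)$. Moreover, there is a constant $\gamma_2>0$ such that $\|\nabla F(u)\|\le\gamma_2\eta$ only if $u$ hits a marker with $T-1<t_a\le T+1$.*

**Proof.** At any time only $O(1)$ terms of (4.2) are nonzero. A marker or arrow term of $F_1$ whose finest scale is $s_l$ has amplitude $O(\eta s_{l+1})=O(s_l^2)$. Its first two derivatives are therefore $O(1)$. The same holds for the integrals, because $s_l\ge\eta$. Also $F(0)\lesssim1$ and $F\ge-O(1)$.

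Now let $\|\nabla F(u)\|\le\gamma_2\eta$, and evaluate all time factors at $\bar t$.

*Part I: the registers.* If a register has $\|\xi_{l,i}\|>3s_l$, the radial derivative of $F$ in that register is at least $\eta(1-O(\gamma))$. Hence all $\|z_a\|\le3$.

Let $a$ be active, with $\rho=\|z_a-w_a\|>\delta$. Differentiate in its register along $(z_a-w_a)/\rho$. Every term contributes a nonnegative amount, so the derivative is at least

$$\eta\gamma\Big[\frac{\sigma'(\rho/3\delta)}{3\delta}+\frac\delta2\sum_{a'\to a}\omega_{a'a}h_{a'}\Big].$$

For small $\gamma_2$ this forces $\rho>2\delta$ and $\sum_{a'\to a}\omega_{a'a}h_{a'}<1/8$.

Thus each active marker is either *held* ($h_a=1$) or *missed* ($h_a=0$). Put $\mu_l=\sum\chi_ah_a$, the sum being over level $l$. The arrows give four rules.

(a) If $\mu_l\ge1/8$, all active markers of all higher levels are held.

(b) If two markers are active at a level and the newer is held, then so is the older, and so are all active markers one level below.

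(c) If two markers are active at level 1, the older is held, and all higher active markers are held, then the newer is held.

(d) If $t\le0$, all active markers are held.

*Part II: the clock.* By (b), the held markers of a level are all the active ones, none of them, or only the older of two. Hence $\partial_t\mu_l\le0$, with equality if all are held.

In $\partial_tF_1/\eta$, the terms of the up arrows that contain $\partial_t\mu_l$ are therefore nonnegative, and they vanish if all active markers are held. The other terms carrying the factor $\gamma$ total at most $1/4$ in absolute value, for small $\gamma$.

Suppose that an active marker is missed, and let $j$ be the highest level where this happens. By (d), $t>0$. The first two terms of (4.2) then equal $t-\sum_a\chi_aR_ah_a$ plus a constant. We bound the time derivative of this sum level by level.

- If $j<J$, rule (b) shows that level $j+1$ has only one active marker. The levels above $j$ thus contribute $2\tau_{j+1}'=0$.
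- By (a), no level up to $j$ is entirely held. At the levels $2,\dots,j$, a held marker is therefore the older of two. Both $\chi_a$ and $R_a$ are then nonincreasing, so the contribution is nonpositive.
- By (a)–(c), $\mu_1<1/8$. Since $R_a'\le2$, level 1 contributes at most $2\mu_1\le1/4$.

It follows that $\partial_tF_1\ge\eta/2$, and so $\partial_tF\ge\eta/2$. This is a contradiction.

All active markers are therefore held, and $\partial_tF_1\le-3\eta/4$. This forces $t>T$. Any active marker of level 1 has the required birth time. □

### 4.2. Truncated Runs.

In both constructions below, $w_a=0$ for $t_a\le0$. The other unlocked markers have independent locations, uniform on the unit sphere. We treat the returned point as one more evaluation.

In a *truncated run*, one locked marker is *current*, initially the earliest. The markers born before it are *released*. Before each call is answered, a rule may make a later locked marker current. Once the last one has been passed, all markers are released. The call is answered for the problem in which $h_a$ and $\hat h_a$ are replaced by zero for all unreleased $a$.

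An *accident* is a call that hits a marker which is still unreleased when the call is answered. Without an accident, this replacement changes no answer.

By (E), the truncated run does not depend on the location of an unlocked marker until that marker is released. A uniform point on a sphere of radius at least $0.4$ in $\mathbf R^q$ lies in a given ball of radius $3\delta$ with probability at most $\exp(-\gamma_0q)$. Here and below, $\gamma_0$ denotes a positive absolute constant. There are $O(\eta^{-2})$ relevant markers, so accidents have probability

$$O\big(K\eta^{-2}\exp(-\gamma_0q)\big). \tag{4.3}$$

In each construction we will check that (4.3) covers the locked markers too.

We will also sample random isometries *on demand*. Suppose that a uniformly random isometry $U$ between spaces of equal dimension, and its transpose, have been applied to adaptively chosen vectors. Then $U$ is known on a subspace. By invariance, its remaining part is conditionally a uniform isometry between the orthogonal complements of that subspace and of its image. The image of a new orthogonal unit vector can thus be drawn by projecting and normalizing a fresh Gaussian vector. The same applies to $U^T$.

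### 4.3. The Hard Problem.

Let $k$ be a positive integer with $k\lesssim\eta^{-1/4}$. Take $J=3$ and

$$r=(\eta k)^{2/3},\qquad (s_1,s_2,s_3)=(r,\sqrt r,1).$$

Then (4.1) holds for small $\eta$, and $k^2r\lesssim1$.

A *window* is a level 3 marker $e$ with $0\le t_e\le T-5$. There are at least $T/6$ windows. The functions

$$\varphi_e=[\sigma(\theta_e-1)-\sigma(\theta_e-4)]\,h_e \tag{4.4}$$

have disjoint supports.

The centre of each window contains the birth times of at least $1/(100r)$ eligible markers. Form $2k$ consecutive groups of $\lfloor1/(200kr)\rfloor$ of them, and lock the markers in every second group. The window then has $W$ locked markers in $k$ groups, where $1/(400r)\le W\le1/r$.

These groups are separated by times $\gtrsim1/k$. We can therefore choose cutoffs $\zeta_{e,j}(t)\in[0,1]$ with disjoint supports, $|\zeta'_{e,j}|\lesssim k$ and $|\zeta''_{e,j}|\lesssim k^2$. We require $\zeta_{e,j}=1$ on the supports of the locked arrows of the $j$th locked group.

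Let $p=Wq$, and let $M_e$ be a uniformly random $k\times p$ matrix with orthonormal rows. Assign a block of $q$ columns to each locked marker $b$ of the window. If $b$ is in group $j$, its *key* $\kappa_b\in\mathbf R^q$ is $\sqrt W$ times the part of row $j$ in that block. Let $[\kappa_b]$ be a nearest point of the lattice $\frac{\delta}{2\sqrt q}\mathbf Z^q$, so that $\|\kappa_b-[\kappa_b]\|\le\delta/4$. Set $w_b=O_b[\kappa_b]$, where $O_b$ is a uniformly random orthogonal matrix.

Let $D$ be an integer, which will tend to infinity with everything else fixed. Draw the following matrices:

- uniformly random orthogonal $D\times D$ matrices $U_1$, $U_2$ and $Q_e$;
- uniformly random $D\times p$ matrices $E_e$ with orthonormal columns, split into blocks $E_b$;
- $D\times k$ matrices $\Xi_e$ with independent $N(0,1/D)$ entries.

All random choices are independent. Put

$$V_e=U_2^T(Q_eU_1^TE_eM_e^T+\Xi_e).$$

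The basic variables are $y_1,y_2\in\mathbf R^D$ and $y_3\in\mathbf R^k$. The constraints are

$$\begin{aligned}U_1y_1-r^2\sum_{\text{locked }a\to b}\alpha_a\alpha_bh_a\,E_bO_b^T\pi(z_b)&=0,\\ U_2y_2-\sum_e\varphi_eQ_e\pi(y_1)&=0,\\ y_3-\sum_e\varphi_eV_e^T\pi(y_2)&=0.\end{aligned} \tag{4.5}$$

Let $F_0$ be given by the formula for $F$, with $\varrho(h)=h^2$ and with every $\tilde w_b$ replaced by zero. The objective is

$$f=F_0(u)-\frac{\gamma}{k^2}\sum_{e,j}\zeta_{e,j}(t)\,\pi\Big(k^2\,\frac{\eta\sqrt W}{r}\,(y_3)_j\Big). \tag{4.6}$$

The starting point $x_0=0$ is feasible.

Let $\tilde\kappa_b$ be the key read from $M_e+\Xi_e^TQ_eU_1^TE_e$ instead of $M_e$. Call the problem *regular* if, for all $b$ and $e$,

$$\tfrac12\le\|\kappa_b\|\le\tfrac32,\qquad \|\tilde\kappa_b-\kappa_b\|\le\delta/4,\qquad \|\Xi_e\|\le2.$$

By concentration on the sphere, this fails with probability $O(\eta^{-2}\exp(-\gamma_0q))+o(1)$ as $D\to\infty$.

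Consider a regular problem. Its matrix $C$ is block triangular, with orthogonal diagonal blocks and bounded off-diagonal blocks. Since $\eta\sqrt W/r\le1/k$, the first two derivatives of (4.5) and (4.6) are $O(1)$.

At a feasible point, at most one term of the first sum in (4.5) is nonzero. If it belongs to a marker $b$ in group $j$ of window $e$, substitution gives

$$\frac{\eta\sqrt W}{r}(y_3)_j=\eta r\,\alpha_a\alpha_bh_e^2h_a\,\varpi(z_b)\,(O_b\tilde\kappa_b)^Tz_b.$$

Here $\pi$ acts as the identity on $y_1$, $y_2$ and the argument in (4.6), because these are small. The reduced objective is therefore exactly $F$, with $\tilde w_b=O_b\tilde\kappa_b$.

Thus regular problems satisfy Assumptions 1.1 with a constant that depends only on $\delta$. We take $\eta$ to be a large constant multiple of $\epsilon$. Then (1.4) and (2.1) imply $\|\nabla F(u)\|\le\gamma_2\eta$.

The rule for the truncated run is to pass to the next locked marker as long as the call hits the current one. By (E), the matrix $O_b$ has no influence until $b$ is current. Hence (4.3) bounds the probability that the problem is regular and an accident occurs.

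The *phase* of a window consists of the calls answered while the current marker belongs to that window. The phase is *completed* when the last locked marker of the window is passed.

### 4.4. What a Phase Reveals.

Fix a window $e$, and drop the subscript $e$. Consider a *player* who has access to $M$ only through products $Mz$, transposed products $M^Tz$, and *tests*. A test asks whether a chosen vector is within $3\delta$ of $[\kappa_b]$, where $b$ is the first marker not yet passed. If it is, that marker is passed and $[\kappa_b]$ is disclosed.

The next lemma shows that evaluations, and all the solves made in earlier phases, reveal almost nothing about $M$ beyond these tests.

**Lemma 4.2** *A player can simulate the truncated run up to the completion of the phase, jointly with $M$, with total variation error $o(1)$ as $D\to\infty$. The player uses at most $K+W+1$ tests, $O(1)$ products per solve of the phase, and $O(1)$ transposed products per multiplier solve of the phase.*

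**Proof.** The player draws the $O_b$, the unlocked markers, and the data of all earlier windows. Testing the vectors $O_b^Tz_b$ implements the rule for advancing and supplies the released locations $w_b$. Later windows are not needed. It remains to simulate the matrices in (4.5).

*Part I: reduction to two matrices.* Put

$$S=QU_1^T,\qquad X=U_2V=SEM^T+\Xi.$$

Then $S$ is uniformly random, and $(M,E,S,\Xi)$ is independent of $(U_1,U_2)$. The player uses $Q=SU_1$ and $V=U_2^TX$. The matrices $U_1$ and $U_2$ are sampled on demand, with the Gaussian vectors for their untransposed products drawn in advance.

For $i=1,2$, let $\mathcal R_i$ be spanned by these Gaussian vectors and by all vectors to which $U_i^T$ is applied before the phase. This includes the vectors used to build the earlier windows. The spaces $\mathcal R_i$ have dimensions bounded independently of $D$, and they are independent of $(M,E,S,\Xi)$.

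Inspection of (4.5) shows that $S$ is applied only to outputs of $U_1$, and $X^T$ only to outputs of $U_2$. The outputs of $U_i$ lie in the span of $\mathcal R_i$ and the vectors to which $U_i^T$ is applied during the phase. Evaluations add no such vectors, and each solve adds $O(1)$. It therefore suffices to supply:

- the restrictions of $S$ to $\mathcal R_1$ and of $X^T$ to $\mathcal R_2$;
- $O(1)$ products with $S$ and $X^T$ per solve;
- $O(1)$ products with $S^T$ and $X$ per multiplier solve.

*Part II: a negligible change of $X$.* Let $P_i$ be the orthogonal projector onto $\mathcal R_i$. Define

$$E'=(I-P_1)E\,[E^T(I-P_1)E]^{-1/2},\qquad \Lambda=E'M^T,$$
$$X^\circ=(I-P_2)SP_1EM^T+S\Lambda+\Xi.$$

The columns of $\Lambda$ are orthonormal and orthogonal to $\mathcal R_1$. We have

$$X-X^\circ=P_2SP_1EM^T+S[(I-P_1)E-E']M^T.$$

By independence, $\mathbf E\|P_2SP_1E\|_F^2=O(D^{-2})$. Also $\|(I-P_1)E-E'\|_F\le\|P_1E\|_F^2$, and the right side has mean $O(D^{-1})$. Hence $\mathbf E\|X-X^\circ\|_F=O(D^{-1})$.

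Conditionally on all random choices except $\Xi$, both $X$ and $X^\circ$ are Gaussian with covariance $I/D$. Replacing $X$ by $X^\circ$ thus changes the joint law by at most $\sqrt D\,\mathbf E\|X-X^\circ\|_F=o(1)$ in total variation.

*Part III: exact simulation with $X^\circ$.* The player draws $E$, $\Xi$, the restriction of $S$ to $\mathcal R_1$, and $\Phi=S\Lambda$. The last is a uniform frame orthogonal to $S\mathcal R_1$, and its law does not depend on $M$.

Now $(X^\circ)^T$ is known on $\mathcal R_2$. Any other product with it costs one product with $M$. A product with $X^\circ$ costs one transposed product.

The remaining part of $S$ is a uniform isometry from $\mathcal H=(\mathcal R_1+\operatorname{range}\Lambda)^\perp$ onto the known space $(S\mathcal R_1+\operatorname{range}\Phi)^\perp$. The player stores a vector of $\mathcal H$ implicitly as $v-\Lambda z$, where $v\perp\mathcal R_1$ and $z=\Lambda^Tv=ME'^Tv$. Computing $z$ costs one product with $M$.

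Linear combinations of stored vectors need no access to $M$. Nor do inner products, since

$$(v-\Lambda z)^T(v'-\Lambda z')=v^Tv'-z^Tz'.$$

A standard Gaussian $v\in\mathcal R_1^\perp$ gives a standard Gaussian vector of $\mathcal H$. These operations suffice to sample the isometry on demand.

A product with $S$ is then explicit. A product with $S^T$ has the form $v+\Lambda z$ with $v$ and $z$ known, and one transposed product makes it explicit. □

### 4.5. The Cost of a Phase.

**Lemma 4.3** *There are absolute constants $\delta\in(0,1/10]$ and $k_0$ with the following property. Suppose that $k\ge k_0$ and $5k^2\le\delta^2p$. A player limited to $2^q$ tests, $p/100$ products and $k/100$ transposed products passes all $W$ markers with probability at most $\exp(-p)$.*

**Proof.** The keys, divided by $\sqrt W$, form a vector $\mathcal D(M)\in\mathbf R^p$. The linear map $\mathcal D$ selects one entry from each column, and $p/k$ entries from each row.

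*Part I: removing the tests.* Fix the player's own random choices. Describe a winning run by recording two items for each marker. The first is the number of the successful test. The second identifies $[\kappa_b]$ among the lattice points within $3\delta$ of the tested vector. A volume comparison shows that there are at most $27^q$ such points, so there are at most $54^p$ records.

Each record defines a player without tests, who reads the answers from the record and obeys the same limits on products. Whenever the original player wins, one of these players finds all the $[\kappa_b]$. That player then estimates $\mathcal D(M)$ to within $\delta$. We bound the probability of this for a fixed player without tests.

*Part II: the conditional law of $M$.* Write $M=I_k^TO$, where $O$ is a uniformly random orthogonal $p\times p$ matrix and $I_k$ consists of the first $k$ columns of the identity. Give the player the stronger answers $Oz$ and $O^TI_kz$, and sample $O$ on demand.

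At the end, $O$ is known on a subspace $\mathcal P$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\mathcal P^\perp$ and $(O\mathcal P)^\perp$. Both have rank $p'\ge0.98p$. Conditionally on the answers,

$$M=M_0+HM',\qquad H=(I_k^T\Pi'I_k)^{1/2},$$

where $M_0$ is known and the rows of $M'$ form a uniform orthonormal frame in $\mathcal P^\perp$.

The space $O\mathcal P$ lies in the span of at most $k/100$ chosen vectors and of a uniformly random subspace of dimension $\lfloor p/100\rfloor$. Let $P$ be the projector onto that random subspace. Then $\mathbf E\|PI_k\|_F\le\sqrt k/10$.

A function on $SO(p)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $v$ with probability at most $\exp(-(p-2)v^2/24)$ (Meckes (2019), Theorem 5.17). Hence $\|PI_k\|_F\le\sqrt k/5$, except with probability $\exp(-\gamma_0kp)$. When this bound holds,

$$\operatorname{tr}H^2\ge k-k/25-k/100=0.95k. \tag{4.7}$$

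*Part III: a small ball estimate.* Assume (4.7). Let $\Gamma$ have $k$ independent $N(0,\Pi/p')$ rows. We may write $\Gamma=(\Gamma\Gamma^T)^{1/2}M'$ with independent factors. Since

$$\mathbf E\|(\Gamma\Gamma^T)^{1/2}-I\|_F^2\le\mathbf E\|\Gamma\Gamma^T-I\|_F^2=k(k+1)/p'\le\delta^2/2,$$

we have $\|\Gamma-M'\|_F\le\delta$ with probability at least $1/2$, independently of $M'$. Therefore, for every vector $v$,

$$\Pr\{\|\mathcal D(HM')-v\|\le\delta\}\le2\Pr\{\|\mathcal D(H\Gamma)-v\|\le2\delta\}.$$

The vector $\mathcal D(H\Gamma)$ is Gaussian with covariance $\Sigma/p'$, where $\Sigma$ is a principal submatrix of $H^2\otimes\Pi$. The eigenvalues of $\Sigma$ lie in $[0,1]$. Since $ss'\ge s+s'-1$ on $[0,1]^2$,

$$\operatorname{tr}\Sigma\ge(p/k)\operatorname{tr}H^2+p'-p\ge0.93p.$$

At least $p/2$ eigenvalues are therefore at least $1/2$. Project onto $\lceil p/2\rceil$ of the corresponding eigenvectors, and multiply the maximal density by the volume of the ball. This bounds the last probability by $(7\delta)^{p/2}$.

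Altogether, the original player wins with probability at most

$$54^p\big[\exp(-\gamma_0kp)+2(7\delta)^{p/2}\big].$$

This is at most $\exp(-p)$ if $\delta$ is small and $k_0$ is large. □

**Proof of Theorem 1.1(ii).** Fix $\delta$ and $k_0$ as in Lemma 4.3. This fixes $L_0$ and the ratio $\eta/\epsilon$ in §4.3. By Lemma 4.2 there is an absolute constant $\gamma_3>0$ with the following property: simulating a phase with at most $\gamma_3p$ solves, of which at most $\gamma_3k$ are multiplier solves, respects the limits on products in Lemma 4.3. Call such a phase *cheap*.

Take

$$k=k_0+\lceil12\eta B/\gamma_3\rceil\lesssim1+\epsilon B\lesssim\eta^{-1/4}.$$

Since $k^2\lesssim W$, a large $\gamma_1$ ensures that $5k^2\le\delta^2p$ and $K+W+1\le2^q$. By the two lemmas, some phase of the truncated run is completed cheaply with probability at most $T\exp(-p)+o(1)$.

For large $\gamma_1$ and $D$, this event, irregularity and accidents have total probability at most $1/4$. Hence, with positive probability, none of them occurs and the method returns a point satisfying (1.4).

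In such a run the true and truncated answers agree. By Lemma 4.1, the returned point hits a marker born after all the locked ones. As there is no accident, every phase has been completed.

There are at least $T/6$ phases. At most $B/(\gamma_3k)\le T/12$ of them contain more than $\gamma_3k$ multiplier solves. Each of the others contains more than $\gamma_3p$ solves. The total number of solves is thus at least

$$\frac{\gamma_3pT}{12}\gtrsim\frac{d}{\eta r}=d\,\eta^{-5/3}k^{-2/3}\gtrsim d\,\mathcal N(\epsilon,B).$$

□

### 4.6. Unlimited Multiplier Solves.

**Proof of Theorem 1.1(iii).** Choose an integer $n\ge1$ with $2^{-n-1}<\nu$. Take $J=n+2$ and

$$s_l=\eta^{1-2^{l-1-n}}\quad(1\le l\le n),\qquad s_{n+1}=\sqrt{s_1},\qquad s_{n+2}=1.$$

These scales satisfy (4.1) for small $\eta$.

A window is now a marker $e$ of level $n+1$ whose centre contains the birth time of an eligible marker. The number of windows is

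$$\gtrsim T/s_{n+1}=\eta^{-3/2+2^{-n-1}}.$$

Lock one eligible marker $b$ in each window, with $\tilde w_b=w_b$ independent and uniform on the unit sphere.

Let $U$ be a uniformly random orthogonal $D\times D$ matrix, and let the $v_e$ be independent uniform unit vectors in $\mathbf R^D$. With $\varphi_e$ as in (4.4), impose the constraint

$$Uy-s_1\sum_e\varphi_ev_e=0.$$

Its first two derivatives are bounded by an absolute constant, because $s_1=s_{n+1}^2$.

Define $f$ by the formula for $F$, with the factor $\varrho(h_e)$ of each locked arrow replaced by the *gate*

$$\sigma\big(2v_e^TU\pi(y)/s_1-1\big). \tag{4.8}$$

The affected terms have amplitude $O(\eta s_1)$ and vary on the scale $s_1\ge\eta$, so their first two derivatives are $O(1)$. On the feasible set, and on the support of its arrow, the gate equals $\sigma(2h_e-1)$. Lemma 4.1 therefore applies to the reduced objective.

Divide $f$ by a constant depending on $\nu$, so that Assumptions 1.1 hold with $L_0$. Take $\eta$ to be a large constant multiple of $\epsilon$, so that (1.4) implies $\|\nabla F(u)\|\le\gamma_2\eta$.

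In the truncated run, advance by one locked marker before answering each solve. Also replace the gate of the current marker by zero. By (E), the run then does not depend on any unreleased location, so (4.3) applies. We must check that the gate which was replaced really vanishes near each call.

Sample $U$ on demand, drawing the Gaussian vectors in advance. While window $e$ is current, $U^T$ has been applied only to the vectors $v_{e'}$ of earlier windows and to the right-hand sides of solves. The last of these solves, if there is one, opened the phase. All these vectors were therefore fixed before $v_e$ influenced any answer.

The known part of $U$ thus has its range in a subspace that is independent of $v_e$ and has bounded dimension. The projection of $v_e$ onto this subspace tends to zero in probability. The unknown part of $U^Tv_e$ has a uniform direction in a space of dimension $D-O(1)$. Since $\|\pi(y)\|\le4$, we obtain $v_e^TU\pi(y)\to0$ in probability at each call of the phase. With probability $1-o(1)$, the gate (4.8) therefore vanishes near all these calls.

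Consequently, with positive probability, a successful method returns a point satisfying (1.4) in a run that agrees with the truncated run and has no accident. By Lemma 4.1, all locked markers have then been passed. This takes one solve per window, and for small $\epsilon$ there are more than $\epsilon^{-3/2+\nu}$ windows. □

## References

[1] N. AMSEL, T. CHEN, F. D. KELES, D. HALIKIAS, C. MUSCO AND C. MUSCO, *Fixed-sparsity matrix approximation from matrix-vector products*, arXiv:2402.09379 (2024).

[2] A. G. BAYDIN, B. A. PEARLMUTTER, D. SYME, F. WOOD AND P. TORR, *Gradients without backpropagation*, arXiv:2202.08587 (2022).

[3] L. T. BIEGLER, *Convergence analysis for a multiplier-free reduced Hessian method*, Report EDRC 06-203-95, Carnegie Mellon University (1995).

[4] L. T. BIEGLER, J. NOCEDAL AND C. SCHMID, *A reduced Hessian method for large-scale constrained optimization*, SIAM J. Optim., 5 (1995), pp. 314–347.

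[5] Y. CARMON, J. C. DUCHI, O. HINDER AND A. SIDFORD, *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), pp. 71–120.

[6] F. E. CURTIS, M. J. O'NEILL AND D. P. ROBINSON, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, Math. Programming, 205 (2024); arXiv:2112.14799.

[7] M. DEREZIŃSKI, E. N. EPPERLY AND R. A. MEYER, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842 (2026).

[8] N. DOIKOV, E. M. CHAYTI AND M. JAGGI, *Second-order optimization with lazy Hessians*, Proc. 40th International Conference on Machine Learning, PMLR 202 (2023).

[9] M. B. GILES, *Multilevel Monte Carlo path simulation*, Operations Research, 56 (2008), pp. 607–617.

[10] D. HALIKIAS, M. E. HOCHSTENBACH AND A. TOWNSEND, *Transpose-free linear algebra*, arXiv:2606.01335 (2026).

[11] E. S. MECKES, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

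[12] C. OROZCO, PhD Thesis, Civil Engineering Department, Carnegie Mellon University (1993), as cited in [3].

[13] J. M. ORTEGA AND W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[14] N. A. PIERCE AND M. B. GILES, *Adjoint recovery of superconvergent functionals from PDE approximations*, SIAM Review, 42 (2000), pp. 247–264.

[15] S. A. VAVASIS, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), pp. 60–80.

[16] R. VERSHYNIN, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] *Gradient descent is optimal for nonconvex optimization when $d\ge7$*, preprint, arXiv:2612.39689.

[18] *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization*, preprint, arXiv:2612.42959.
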